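\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Top}{\mathrm{Top}}
\begin{document}

\title{Sketched Adam-Type Algorithms Beyond the $d/k$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching lets $n$ workers train a model with $d$ parameters while exchanging $O(k\log d)$ numbers per iteration. In existing worst-case guarantees, this saving is paid for in extra iterations. SketchedAMSGrad of Xian, Huang and Huang has the rate $O(\frac{1}{\sqrt{nT}}+\frac{(d/k)^2}{T})$, and the optimal compression term for general contractive compressors is $\frac{d}{kT}$. We propose TrackedAMSGrad, which has the same communication cost and needs only smoothness and bounded variance. Its compression term for the squared Euclidean norm of the gradient is $\frac{d}{kT}$. For the squared $\ell_q$ norm, $2<q\le\infty$, the term falls to $\min\{d,kT\}^{\gamma(q)}/(kT)$ up to one factor of $\log d$, where $\gamma(q)=\max\{\frac2q,\frac{q}{3q-4}\}<1$. In particular, for the largest partial derivative it is $\tilde O(\min\{\frac{d^{1/3}}{kT},(kT)^{-2/3}\})$. The algorithm therefore converges even if its total communication is far smaller than one gradient, with no assumption of sparsity or low rank. We also prove that in high dimension the exponent $\gamma(q)$ is optimal for every $q$, among all randomized methods that use adaptive linear sketches of gradients.
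\end{abstract}

\section{Introduction}

Many learning tasks are solved by $n$ workers that jointly minimize
\begin{equation}\label{problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i\sim D_i}F_i(x;\xi_i),\qquad x\in\R^d .
\end{equation}
The objective is smooth but need not be convex, and the distributions $D_i$ may differ. For large $d$, sending gradients can take longer than computing them, so the messages are compressed.

Linear sketches suit this purpose because the average of the workers' sketches is a sketch of their average gradient \cite{sketchedsgd,fetchsgd}. Xian, Huang and Huang \cite{xian} combined sketching with AMSGrad \cite{amsgrad}. Their main theorem \cite[Theorem~2]{xian} assumes bounded stochastic gradients and allows $O(k\log d)$ numbers per iteration. It bounds the average of $\E\|\nabla f(x_t)\|_2^2$ over $T$ iterations by $O(\frac1{\sqrt{nT}}+\frac{(d/k)^2}{T})$. For non-adaptive methods the second term has been reduced to $\tilde O(\frac{d}{kT})$, which is optimal for general contractive compressors \cite{neolithic,he}.

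Both bounds are uninformative until $kT\ge d$, when each worker has sent as much data as a full gradient. In the Euclidean norm this is unavoidable for linear sketches, since a dense vector cannot be learned from $o(d)$ measurements. That obstruction does not apply if the goal is to make every partial derivative small, or more generally to make $\|\nabla f\|_q$ small for some $q>2$.

\emph{The difficulty is that the error of a sketch scales with the Euclidean norm of the whole gradient. A few large partial derivatives can be hidden by a mass of small ones, and random sampling is unlikely to find them.}

We resolve this with two observations. If the small coordinates carry much energy, then updating random coordinates already decreases $f$ quickly. If $f$ decreases slowly, then the iterates and their gradients move slowly, and sketches of gradient \emph{increments} locate coordinates that a single sketch would miss. To state the outcome, let
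\begin{equation}\label{gamma}
\Lambda=1+\ln d,\qquad \bar d=\min\{d,kT\},\qquad
\gamma(q)=\begin{cases}2/q,&2\le q\le4,\\ q/(3q-4),&4\le q\le\infty,\end{cases}
\end{equation}
with $\gamma(\infty)=1/3$. This paper makes three contributions.
\begin{itemize}
\item[(1)] We propose TrackedAMSGrad. At the communication cost of \cite{xian}, it improves $(d/k)^2$ to $d/k$ in the Euclidean norm and removes the bounded gradient assumption. If the true gradients have effective sparsity $s$, then $d$ can be replaced by $s\Lambda$.
\item[(2)] For every $q>2$ we replace $d$ by $\Lambda^{1-2/q}\bar d^{\,\gamma(q)}$ in the $\ell_q$ norm, while the same output keeps the Euclidean guarantee (Theorem~\ref{thm1}). We know of no earlier compression term that is sublinear in $d$ under these assumptions alone.
\item[(3)] We prove a lower bound for all adaptive linear sketches (Theorem~\ref{thm2}). In high dimension it matches our compression term up to logarithms for every $q$, including the change of exponent at $q=4$.
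\end{itemize}

\begin{table}[h]
\caption{Compression terms in bounds on the squared gradient norm. Each is added to $O(1/\sqrt{nT}+1/T)$.}
\label{table}
\centering
\begin{tabular}{cccccc}
\toprule
Name & Norm & Compression term & Unbounded gradients & Adaptive & Reference\\
\midrule
SketchedAMSGrad (GA) & $\ell_2$ & $O((d/k)^2/T)$ & $\times$ & $\surd$ & \cite{xian}\\
Comp-AMS & $\ell_2$ & $\mathrm{poly}(d/k)/T$ & $\times$ & $\surd$ & \cite{compams}\\
NEOLITHIC & $\ell_2$ & $\tilde O(d/(kT))$ & $\surd$ & $\times$ & \cite{neolithic}\\
\midrule
TrackedAMSGrad & $\ell_2$ & $O(d/(kT))$ & $\surd$ & $\surd$ & Theorem~\ref{thm1}\\
TrackedAMSGrad & $\ell_4$ & $\tilde O(\min\{d^{1/2}/(kT),(kT)^{-1/2}\})$ & $\surd$ & $\surd$ & Theorem~\ref{thm1}\\
TrackedAMSGrad & $\ell_\infty$ & $\tilde O(\min\{d^{1/3}/(kT),(kT)^{-2/3}\})$ & $\surd$ & $\surd$ & Theorem~\ref{thm1}\\
\bottomrule
\end{tabular}
\end{table}

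\section{Related Works}

Table~\ref{table} lists the closest guarantees. Throughout, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive absolute constants whose values may change. Products, squares and roots of vectors are coordinatewise. The vector $u_I$ agrees with $u$ on $I$ and is zero elsewhere. The set $\Top_K(u)$ indexes the $\min\{K,d\}$ entries of $u$ of largest magnitude.

\subsection{Compressed Adam-Type Algorithms}
SketchedAMSGrad \cite{xian}, Comp-AMS \cite{compams} and CD-Adam \cite{cdadam} combine AMSGrad with forms of error feedback. LoDAdaC \cite{lodadac} treats a decentralized setting. These analyses describe the compressor $\mathcal C$ by a contraction property such as $\E\|\mathcal C(u)-u\|^2\le(1-k/d)\|u\|^2$.

Keeping $k$ shared random coordinates also has this property. If $f$ depends on one unknown coordinate, that rule needs about $d/k$ iterations to find it, and all $\ell_q$ norms of $\nabla f$ coincide. A change of norm alone therefore cannot remove the factor $d$ from such analyses.

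\subsection{Optimal Rates and Weak Dimension Dependence}
Linear dependence on $d/k$ is known for SGD with error feedback on one machine \cite{stich}. With many workers it is attained up to logarithms by NEOLITHIC, and matching lower bounds hold for worst-case compressors \cite{neolithic,he}. See \cite{tyurin} for lower bounds with identical data. SAFL \cite{safl} and CORE \cite{core} use sketches to replace $d$ by an intrinsic dimension of the Hessian, which equals $d$ in the worst case. We impose no condition on the spectrum beyond smoothness.

\subsection{Sketching}
Fix an integer $1\le K<d$. We use Count Sketch \cite{countsketch} with $288K$ columns and $\ell$ rows, where $\ell$ is the least odd integer with $\ell\ge3\log_2(4d)$. In each row, every coordinate receives an independent uniform bucket and sign, and each bucket stores the signed sum of its coordinates. This defines a linear map $\mathcal S$. The operator $\mathcal U$ estimates a coordinate by the median, over the rows, of its bucket multiplied by its sign. All nodes share the random choices. The following properties are standard.

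\begin{lemma}\label{lem:cs}
For fixed $u$, the error $b=\mathcal U(\mathcal S(u))-u$ satisfies
\[
\E b=0,\qquad \Pr\Big(\|b\|_\infty>\frac{\|u\|}{\sqrt{18K}}\Big)\le\frac1{64d^2},\qquad \E\|b\|_\infty^2\le\frac{\|u\|^2}{14K}.
\]
\end{lemma}
\begin{proof}
For one coordinate, the errors of the rows are independent, symmetric and bounded by $\sqrt d\|u\|$. Their median is thus symmetric and has mean zero. Each has variance at most $\|u\|^2/(288K)$, so it exceeds the stated threshold with probability at most $1/16$. The median does so with probability at most $2^\ell16^{-\ell/2}\le(4d)^{-3}$. A union bound gives the second claim. The third follows from $\frac1{18K}+\frac{d}{64d^2}\le\frac1{14K}$.
\end{proof}

Several ingredients of our algorithm come from earlier work. Fetching exact values in a second exchange follows \cite{sketchedsgd,xian}, and spreading one minibatch update over several exchanges follows \cite{neolithic}. Random rescaling before sketching is precision sampling \cite{ako,jst}. Our tracker has the recursion of STORM \cite{storm}. Gradient differences are compressed in MARINA \cite{marina}, and sketches of increments maintain slowly changing vectors in interior point methods \cite{blss}. Selecting the largest partial derivatives is the Gauss--Southwell rule \cite{nutini}. What is new is the way these tools combine with descent to control $\ell_q$ norms, and the optimality of the resulting exponents.

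\section{Tracked Adam-Type Algorithm}

\subsection{TrackedAMSGrad}
We count cost as in \cite{xian}. In one \emph{iteration}, each worker computes at most one stochastic gradient and sends and receives $O(k\Lambda)$ real numbers.

Algorithm~\ref{alg} groups the iterations into epochs of length $3\tau$ and sets $K=k\tau$. The first $\tau$ iterations compute a minibatch gradient. The next $\tau$ upload two sketches of size $O(K\Lambda)$. The last $\tau$ fetch and update at most $20K$ coordinates, $20k$ at a time. Thus the budget is respected in both directions.

\begin{algorithm}[h]
\caption{TrackedAMSGrad}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_1$, integers $T,k,\tau\ge1$, parameters $\alpha,\beta_1,\beta_2,\epsilon,G$
\STATE {\bfseries Set:} $K=k\tau$, $N=\lfloor T/(3\tau)\rfloor$, $\theta=\sqrt{K/\bar d}$, $m_0^{(i)}=h_0=\mathbf 0$, $v_0=\hat v_0=\epsilon\mathbf 1$
\FOR{$t=1$ {\bfseries to} $N$}
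\STATE Draw fresh independent sketches $\mathcal S_t,\mathcal S_t'$ and weights $\omega_{t,j}=\min\{d,1/U_{t,j}\}$, with $U_{t,j}$ i.i.d.\ uniform on $(0,1)$.
\STATE Worker $i$:
\STATE\hspace{1.2em} Average $\tau$ fresh stochastic gradients at $x_t$ to get $g_t^{(i)}$;
\STATE\hspace{1.2em} $m_t^{(i)}=\beta_1m_{t-1}^{(i)}+(1-\beta_1)g_t^{(i)}$ and $u_t^{(i)}=m_t^{(i)}-(1-\theta)m_{t-1}^{(i)}$;
\STATE\hspace{1.2em} Send $\mathcal S_t(\sqrt{\omega_t}\,m_t^{(i)})$ and $\mathcal S_t'(u_t^{(i)})$.
\STATE Master (with $g_t,m_t,u_t$ denoting averages over the workers):
\STATE\hspace{1.2em} Average the sketches; set $\hat y_t=\mathcal U(\mathcal S_t(\sqrt{\omega_t}\,m_t))$ and $h_t=(1-\theta)h_{t-1}+\mathcal U(\mathcal S_t'(u_t))$;
\STATE\hspace{1.2em} $I_t=\{\text{a uniformly random set of $K$ indices}\}\cup\Top_{18K}(\hat y_t)\cup\Top_K(h_t)$;
\STATE\hspace{1.2em} Fetch the exact values $(m_t)_{I_t}$ and $(g_t)_{I_t}$ from the workers;
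\STATE\hspace{1.2em} $v_t=\beta_2v_{t-1}+(1-\beta_2)\min\{(g_t)_{I_t}^2,G^2\}$ and $\hat v_t=\max\{\hat v_{t-1},v_t\}$;
\STATE\hspace{1.2em} $x_{t+1}=x_t-\alpha\hat v_t^{-1/2}(m_t)_{I_t}$; broadcast the changed coordinates.
\ENDFOR
\STATE {\bfseries Output:} $\hat x$ uniform in $\{x_1,\dots,x_N\}$, or $\hat x=x_1$ if $N=0$.
\STATE (If $K\ge d$, omit the sketches and take $I_t=\{1,\dots,d\}$.)
\end{algorithmic}
\end{algorithm}

The parameter $G$ caps the second moment estimate and is chosen by the user. If the stochastic gradients are bounded by $G$ in $\ell_\infty$, as assumed in \cite{xian}, the cap is never active.

\subsection{Properties of the Selected Coordinates}
In this subsection $N\ge1$ and $K<d$, so that $K\le\bar d$ and $\theta\in(0,1]$. Let $\E_t$ denote expectation given the earlier epochs and the gradients of epoch $t$. Define
\[
p_t=\E_t\|(m_t)_{I_t}\|^2,\qquad \nu_t=2\Lambda\|m_t\|^2/K .
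\]
Write $m_t=m_t^++m_t^-$, where $m_t^+$ keeps the coordinates with $m_{t,j}^2\ge\nu_t$. The first lemma concerns the two sampling rules.

\begin{lemma}\label{lem:sample}
We have $\|m_t\|^2\le\frac dKp_t$, $\ \|m_t^+\|^2\le4p_t$ and $\|m_t^-\|_4^4\le4\nu_tp_t$.
\end{lemma}
\begin{proof}
Drop the index $t$ and assume $m\ne0$. The uniform set gives the first claim. The other two follow by summing $m_j^2\Pr(j\in I)$ over $j$, once we show that
\[
\Pr(j\in I)\ge\pi_j/4,\qquad \pi_j=\min\{1,m_j^2/\nu\}.
\]
The uniform set suffices if $\pi_j\le1/d$, so let $\pi_j>1/d$ and $y=\sqrt\omega\,m$. With probability $\pi_j$ we have $U_j<\pi_j$, and then $y_j^2>m_j^2/\pi_j\ge\nu$. Since $\E\omega_l=\Lambda$, the independent event $\sum_{l\ne j}y_l^2\le K\nu$ has probability at least $1/2$. On both events $\|y\|^2<2Ky_j^2$, that is, $|y_j|>3a$ with $a=\|y\|/\sqrt{18K}$.

Given the weights, Lemma~\ref{lem:cs} yields $\|\hat y-y\|_\infty\le a$ with probability at least $1/2$. In that case $|\hat y_l|\ge|\hat y_j|$ implies $|y_l|>a$. Fewer than $18K$ indices satisfy this, so $j\in\Top_{18K}(\hat y)$.
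\end{proof}

The second lemma concerns the tracker $h_t$. We write $\Eb X_t=\frac1N\sum_{t=1}^N\E X_t$.

\begin{lemma}\label{lem:track}
We have
\[
\Eb\|(m_t)_{I_t^c}\|_\infty^2\le\frac2K\,\Eb p_t+\frac{8\Lambda}{\theta K}\,\Eb\|u_t\|^2 .
\]
\end{lemma}
\begin{proof}
The error $\delta_t=h_t-m_t$ satisfies $\delta_0=0$ and
$\delta_t=(1-\theta)\delta_{t-1}+\mathcal U(\mathcal S_t'(u_t))-u_t$.
We use the smoothness of the squared $\ell_p$ norm \cite{nemirovski}: for $p\ge2$, fixed $a$ and random $b$ of mean zero,
\[
\E\|a+b\|_p^2\le\|a\|_p^2+(p-1)\E\|b\|_p^2 .
\]
For $p=2\Lambda$ we have $\|b\|_\infty^2\le\|b\|_p^2\le \mathrm e\|b\|_\infty^2$. Lemma~\ref{lem:cs} then gives
\[
\E_t\|\delta_t\|_p^2\le(1-\theta)\|\delta_{t-1}\|_p^2+\frac\Lambda K\|u_t\|^2,
\qquad\text{so}\qquad
\Eb\|\delta_t\|_\infty^2\le\frac{\Lambda}{\theta K}\Eb\|u_t\|^2 .
\]
If $j\notin I_t$, then $|m_{t,j}|\le|m_{t,l}|+2\|\delta_t\|_\infty$ for each of the $K$ indices $l\in\Top_K(h_t)$. Hence $\|(m_t)_{I_t^c}\|_\infty\le\|(m_t)_{I_t}\|/\sqrt K+2\|\delta_t\|_\infty$. Square this and average.
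\end{proof}

\section{Convergence Analysis}

We first prove the rate of Algorithm~\ref{alg} and then the lower bound. The assumptions are as follows.

\begin{assumption}[Smoothness]
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.
\end{assumption}
\begin{assumption}[Initial Gap]
$f(x_1)-\inf f\le\Delta$, where $\Delta>0$.
\end{assumption}
\begin{assumption}[Bounded Variance]
Samples are independent, $\E\nabla F_i(x;\xi_i)=\nabla f_i(x)$, and $\E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
\end{assumption}

The functions $f_i$ need not be similar to each other or have Lipschitz gradients. The assumptions of \cite{xian} imply ours with $\sigma^2=G^2d$.

\subsection{TrackedAMSGrad}

\begin{theorem}\label{thm1}
Suppose that Assumptions 1--3 hold. Let $q\in[2,\infty]$, $\beta_1,\beta_2\in[0,1)$, $0<\epsilon\le G^2$ and $d_q=\Lambda^{1-2/q}\bar d^{\,\gamma(q)}$. Run Algorithm~\ref{alg} with
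\[
\alpha=\frac{(1-\beta_1)\sqrt\epsilon}{4L},\qquad
\tau=\Big\lceil\max\Big\{1,\ \sqrt{\frac{\sigma^2T}{nL\Delta}},\ \mathbf 1_{\{q>4\}}\frac{d_q}{k}\Big\}\Big\rceil .
\]
Then, for all $T\ge1$,
\begin{equation}\label{rate}
\E\|\nabla f(\hat x)\|_q^2\le\frac{CG}{\sqrt\epsilon\,(1-\beta_1)^2}
\bigg(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta}{T}+\frac{d_q\,L\Delta}{kT}\bigg).
\end{equation}
For every choice of $q$, the same output also satisfies \eqref{rate} with $\|\cdot\|_2$ on the left and $d$ in place of $d_q$.
\end{theorem}

For $N\ge1$, define
\[
\kappa=\frac G{\sqrt\epsilon},\qquad P=\frac{\kappa L\Delta}{(1-\beta_1)^2N},\qquad e_t=m_t-\nabla f(x_t).
\]
The proof begins with a descent lemma that holds however the sets $I_t$ are chosen. It treats momentum and the adaptive step sizes in the manner of \cite{guo}.

\begin{lemma}\label{lem:descent}
In the setting of Theorem~\ref{thm1} with $N\ge1$,
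\[
\Eb\|(m_t)_{I_t}\|^2+\Eb\|e_t\|^2+\Eb\|m_t-m_{t-1}\|^2\le CP,\qquad \Eb\|m_t\|^2\le CNP .
\]
\end{lemma}
\begin{proof}
Let $\eta=(1-\beta_1)/(4L)$ and $a_t=\sum_{j\in I_t}\alpha\hat v_{t,j}^{-1/2}m_{t,j}^2$. Since $\epsilon\le\hat v_{t,j}\le G^2$,
\begin{equation}\label{steps}
\|x_{t+1}-x_t\|^2\le\eta a_t,\qquad \|(m_t)_{I_t}\|^2\le\kappa a_t/\eta .
\end{equation}
All second moments are finite by induction, because $a_t\le\eta\|m_t\|^2$. Smoothness and Young's inequality give
\begin{equation}\label{onestep}
f(x_{t+1})\le f(x_t)-a_t+\|e_t\|\sqrt{\eta a_t}+\frac{L\eta}2a_t\le f(x_t)-\frac58a_t+\eta\|e_t\|^2 .
\end{equation}

Let $\zeta_t=g_t-\nabla f(x_t)$. The choice of $\tau$ ensures $\sum_{t\le N}\E\|\zeta_t\|^2\le T\sigma^2/(n\tau^2)\le L\Delta$. Put $b_1=\nabla f(x_1)$, $b_t=\nabla f(x_t)-\nabla f(x_{t-1})$ for $t\ge2$, and $e_0=0$. Then $e_t=\beta_1e_{t-1}-\beta_1b_t+(1-\beta_1)\zeta_t$, so by convexity
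\[
\|e_t\|^2\le\beta_1\|e_{t-1}\|^2+(1-\beta_1)\Big\|\zeta_t-\frac{\beta_1}{1-\beta_1}b_t\Big\|^2 .
\]
Recall that $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$. For $N'\le N$ and $A=\sum_{t\le N'}\E a_t$, summation gives
\begin{equation}\label{errors}
\sum_{t\le N'}\E\|b_t\|^2\le2L\Delta+L^2\eta A,\qquad
\sum_{t\le N'}\E\|e_t\|^2\le\frac{6L\Delta+2L^2\eta A}{(1-\beta_1)^2}.
\end{equation}
Sum \eqref{onestep}, insert \eqref{errors}, and use $2L^2\eta^2/(1-\beta_1)^2=1/8$. This yields
\begin{equation}\label{total}
\E f(x_{N'+1})-\inf f+\frac A2\le\frac{3\Delta}{1-\beta_1}.
\end{equation}
For $N'=N$, inequalities \eqref{steps}, \eqref{errors} and \eqref{total} show that $\Eb\|(m_t)_{I_t}\|^2\le24P$, $\Eb\|e_t\|^2\le9P$ and $\Eb\|b_t\|^2\le4P$. The first claim follows because $m_t-m_{t-1}=e_t-e_{t-1}+b_t$. Inequality \eqref{total} also gives $\E\|\nabla f(x_t)\|^2\le6NP$ for every $t$, which proves the second.
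\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
If $N=0$, then $\tau>T/3$ and $\|\nabla f(x_1)\|^2\le6L\Delta\tau/T$. If $N\ge1$, then $N\ge T/(6\tau)$, so
\begin{equation}\label{Pbound}
P\le\frac{6\kappa}{(1-\beta_1)^2}\frac{L\Delta\tau}{T},\qquad
\frac PK\le\frac{6\kappa}{(1-\beta_1)^2}\frac{L\Delta}{kT}.
\end{equation}
Now $L\Delta\tau/T$ is at most the bracket in \eqref{rate}, and $d_q\le2d$. The case $N=0$ is therefore settled. For $N\ge1$, since $\Eb\|e_t\|^2\le CP$, it suffices to prove
\begin{equation}\label{goal}
\Eb\|m_t\|_q^2\le CP(1+d_q/K),\qquad \Eb\|m_t\|^2\le CP(1+d/K).
\end{equation}
If $K\ge d$, this is contained in Lemma~\ref{lem:descent}. Assume $K<d$.

\emph{The Euclidean norm.} Let $V=\Eb\|m_t\|^2$. Lemmas~\ref{lem:sample} and~\ref{lem:descent} give $V\le CPd/K$ and also $V\le CNP\le CPkT/K$. Hence
\begin{equation}\label{l2}
V\le CP\bar d/K ,
\end{equation}
which proves the second part of \eqref{goal}.

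\emph{The range $2\le q\le4$.} By the same lemmas and the Cauchy--Schwarz inequality,
\begin{equation}\label{l4}
\Eb\|m_t^+\|^2\le CP,\qquad
\Eb\|m_t^-\|_4^2\le2\sqrt{\Eb\nu_t\;\Eb p_t}\le C\sqrt{\frac{\Lambda VP}{K}}\le\frac{CP\sqrt{\Lambda\bar d}}{K}.
\end{equation}
We interpolate using $\|u\|_q\le\|u\|_2^{4/q-1}\|u\|_4^{2-4/q}$ and H\"older's inequality for $\Eb$:
\[
\Eb\|m_t^-\|_q^2\le\frac{CP}K\,\bar d^{\,4/q-1}(\Lambda\bar d)^{1-2/q}=\frac{CPd_q}K .
\]
Together with $\|m_t^+\|_q\le\|m_t^+\|$, this proves \eqref{goal}.

\emph{The range $q>4$.} We have $u_t=m_t-m_{t-1}+\theta m_{t-1}$ and $\theta^2=K/\bar d$. Lemma~\ref{lem:descent} and \eqref{l2} thus give $\Eb\|u_t\|^2\le CP+2\theta^2V\le CP$. By Lemma~\ref{lem:track},
\begin{equation}\label{linf}
\Eb\|(m_t)_{I_t^c}\|_\infty^2\le\frac{CP\Lambda\sqrt{\bar d}}{K^{3/2}}.
\end{equation}
The vector $\rho_t=(m_t^-)_{I_t^c}$ obeys both the $\ell_4$ bound in \eqref{l4} and the $\ell_\infty$ bound in \eqref{linf}. From $\|\rho\|_q\le\|\rho\|_4^{4/q}\|\rho\|_\infty^{1-4/q}$ we obtain
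\[
\Eb\|\rho_t\|_q^2\le\frac{CP\Lambda^{1-2/q}\sqrt{\bar d}}{K^{3/2-2/q}}\le CP\Big(\frac{d_q}K\Big)^{3/2-2/q}\le CP .
\]
Here we used $\frac32-\frac2q=\frac1{2\gamma(q)}\ge1$ and $K\ge d_q$. The remainder satisfies $\|m_t-\rho_t\|^2\le\|m_t^+\|^2+\|(m_t)_{I_t}\|^2$, whose average is at most $CP$. This proves \eqref{goal}.
\end{proof}

\begin{corollary}\label{cor}
Use the parameters of Theorem~\ref{thm1} for $q=2$. If $\E\|\nabla f(\hat x)\|_1^2\le s\,\E\|\nabla f(\hat x)\|_2^2$, then \eqref{rate} holds in the Euclidean norm with $s\Lambda$ in place of $d_q$.
\end{corollary}
\begin{proof}
As before, we may assume $N\ge1$ and $K<d$. Let $X=\Eb\|\nabla f(x_t)\|^2$. Since $\|u\|_{4/3}^2\le\|u\|_1\|u\|_2$, we have $\Eb\|\nabla f(x_t)\|_{4/3}^2\le\sqrt s\,X$. Therefore
\[
X=\Eb\langle\nabla f(x_t),m_t^+-e_t+m_t^-\rangle\le\sqrt X\Big(C\sqrt P+s^{1/4}\big(\Eb\|m_t^-\|_4^2\big)^{1/2}\Big).
\]
By \eqref{l4}, $X\le CP+C\sqrt{s\Lambda VP/K}$. Using $V\le2X+CP$ and Young's inequality, we get $X\le CP(1+s\Lambda/K)$. Now apply \eqref{Pbound}.
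\end{proof}

\begin{remark}
One run gives the bounds for all $q\in[2,4]$ and Corollary~\ref{cor}. It does not use $s$, and the noise and the local gradients may be dense. For fixed $\beta_1$ and $\sigma^2=G^2d$, the leading term of \eqref{rate} is at most a constant times that of \cite[Theorem~2]{xian} with its best step size.
\end{remark}

\subsection{Lower Bound for Sketching Methods}

A \emph{$(Q,W)$-sketching method} is a randomized procedure that accesses $f$ through two operations, in any adaptive order. It may \emph{name} a point, at most $Q$ times. It may choose vectors $v_i$ and \emph{measure} the real number $\sum_i\langle v_i,\nabla f(x_i)\rangle$, where the $x_i$ are the points named so far, at most $W$ times. Its output $\hat x$ is a named point.

A measurement may involve many past gradients, so the model covers momentum and error feedback. With exact gradients, Sketched-SGD, SketchedAMSGrad (GA) and Algorithm~\ref{alg} are such methods with $Q\le T+1$ and $W=\tilde O(kT)$.

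\begin{theorem}\label{thm2}
There are an absolute constant $c>0$ and a polynomial $d_0(Q,W)$ with the following property. Let $q\in[2,\infty]$, $L,\Delta>0$, $Q,W\ge1$ and $d\ge d_0(Q,W)$. For every $(Q,W)$-sketching method there is a function $f$ on $\R^d$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ such that
\[
\E\|\nabla f(\hat x)\|_q^2\ge c\,L\Delta\,W^{\gamma(q)-1}.
\]
For $q\le4$ it suffices that $d\ge100W$.
\end{theorem}

Rescaling the argument and the value of $f$ preserves the ratio $\|\nabla f\|_q^2/(L\Delta)$, so we may choose $L$ and $\Delta$ freely. The functions below ignore any surplus coordinates. The notation of the construction is local to this subsection.

We use a standard property of Gaussian vectors. Suppose that $u\sim\mathcal N(\bar u,\varsigma^2I)$ is probed by adaptive linear measurements. By Gram--Schmidt we may take the measured directions to be orthonormal. Given the past, the answer in a new direction $v$ has law $\mathcal N(\langle v,\bar u\rangle,\varsigma^2)$. The component of $u-\bar u$ orthogonal to the measured directions remains a centered isotropic Gaussian with variance $\varsigma^2$ per direction.

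\begin{proof}[Proof of Theorem~\ref{thm2} for $q\le4$]
Let $f(x)=\frac12\sum_{j\le100W}(x_j-u_j)^2$ with independent standard Gaussian $u_j$. Every measurement is affine in $u$. Given the transcript, $\|\nabla f(\hat x)\|^2$ stochastically dominates a chi-square variable with $99W$ degrees of freedom. By Chebyshev's inequality it is at least $50W$ with probability at least $0.9$. Also $f(0)\le200W$ with probability at least $3/4$. On both events,
\[
\|\nabla f(\hat x)\|_q^2\ge(100W)^{2/q-1}\cdot50W .
\]
Averaging over $u$ gives the claim with $L=1$ and $\Delta=200W$.
\end{proof}

From now on $q>4$. For integers $r$ and $D$ chosen later, put
\[
\lambda=r^{-1/q},\qquad \mu=r\lambda^2=r^{1-2/q},\qquad M=\lceil\mu\rceil,\qquad J=2M+1,\qquad \varsigma^2=\frac{\mu^2}{rD}.
\]
We build a function with gap $O(\mu^2)$ that forces the method to solve $M$ search problems in turn. Each hides $r$ partial derivatives of size $\lambda$ in a dense Gaussian vector of norm about $\mu$, and costs about $r\mu$ measurements. The total is $W\approx r\mu^2$, which is the desired relation $\mu^{-2}\approx W^{\gamma(q)-1}$.

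The cost of one search is bounded by the change of measure argument used for adaptive sensing in \cite{acd}; see also \cite{pw}.

\begin{lemma}\label{lem:search}
Split $rD$ coordinates into $r$ cells of size $D$, and let $S$ contain one independent uniform index from each cell. Let $u=\lambda\mathbf 1_S+w$, with $w\sim\mathcal N(0,\varsigma^2I)$ independent of $S$. Suppose that a procedure takes at most $c_1r\mu$ adaptive linear measurements of $u$ and lists at most $D/300$ indices, where $c_1=150^{-2}/300$. Then the list contains at least $r/10$ elements of $S$ with probability at most $1/10$.
\end{lemma}
\begin{proof}
Take the directions $v_t$ orthonormal and let $c_2=150^{-2}$. Define the load of a cell as the sum of $v_{t,j}^2$ over all $t$ and all $j$ in the cell. The loads sum to at most $c_1r\mu$, so at most a fraction $1/300$ of them exceed $c_2\mu$.

Fix a cell, the hidden indices of the other cells, and the random choices of the procedure. Modify the procedure to stop with an empty list just before the load of this cell would exceed $c_2\mu$. Let $\mathbb P_j$ be the law of its transcript when the hidden index of the cell is $j$. Let $\mathbb P_0$ be the law when the mean of $u$ vanishes on the cell. The chain rule gives
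\[
\frac1D\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\lambda^2}{2\varsigma^2D}\,\E_0\sum_{t}\sum_jv_{t,j}^2\le\frac{r\lambda^2}{2\mu^2}\,c_2\mu=\frac{c_2}2 .
\]
By Pinsker's and Jensen's inequalities, the average of $\mathbb P_j(j\text{ is listed})$ is at most $\frac1{300}+\frac{\sqrt{c_2}}2=\frac2{300}$. Adding the overloaded cells, the original procedure lists at most a fraction $1/100$ of $S$ in expectation. Markov's inequality finishes the proof.
\end{proof}

\emph{The chain.} We follow the chain principle of \cite{carmon}, with a one-sided penalty as in \cite{tyurin}. Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set
\[
\chi=1-\Psi,\qquad \phi(u)=\int_0^u\chi(|v|-3)\,dv,\qquad \Gamma(u)=\int_0^{-u}\Psi(v)\,dv .
\]
Then $\phi(u)=u$ on $[-4,4]$, $|\phi|\le5$, $0\le\phi'\le1$, and $\phi'=0$ outside $[-5,5]$. Moreover $\Gamma\ge0$ and
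\begin{equation}\label{push}
\phi'(u)-\Gamma'(u)\ge1\qquad\text{for all }u\le4 .
\end{equation}

The chain has links $l=1,\dots,J$. Put $(r_l,\lambda_l)=(1,\mu)$ for odd $l$ and $(r_l,\lambda_l)=(r,\lambda)$ for even $l$. In both cases
\begin{equation}\label{scales}
\frac{\mu}{r_l\lambda_l}=r_l^{-1/q},\qquad r_l\lambda_l^2\ge\mu,\qquad \lambda_l\le\mu\,r_l^{-1/q}.
\end{equation}
The even links are the search problems. The odd links are long, which lets them replace one Gaussian vector by the next without violating smoothness.

Link $l$ owns a separate block $\mathcal B_l$ of $r_l$ cells of size $D$. It has a hidden set $S_l$ with one uniform index per cell. An even link also has a vector $w_l\sim\mathcal N(0,\varsigma^2I)$ on $\mathcal B_l$. All of these are independent. Define
\[
y_l(x)=\big(\lambda_l\phi(x_j/\lambda_l)\big)_{j\in\mathcal B_l},\qquad
z_l(x)=\frac1{r_l}\sum_{j\in S_l}\phi(x_j/\lambda_l)\in[-5,5].
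\]
The \emph{gates} are $\psi_1=1$, $\psi_l=\Psi(z_{l-1})$ for odd $l>1$, and, for even $l$,
\[
A_l=\chi(z_{l+1})\chi(E_l),\qquad \psi_l=A_l+\Psi(z_{l+1}),\qquad\text{where }E_l=\sum_{i<l,\ i\text{ odd}}4\chi(z_i-1)^2 .
\]
For even $l$ we can also write $\psi_l=1-\chi(z_{l+1})\Psi(E_l)$. Hence every $\psi_l$ lies in $[0,1]$, is nondecreasing in each $z_i$, and equals $1$ when $z_1,\dots,z_{l-1}\ge3$. Let
\begin{equation}\label{F}
F(x)=-\mu\sum_{l}\psi_l\,(z_l+5)+\sum_l\frac\mu{r_l}\sum_{j\in\mathcal B_l}\Gamma\Big(\frac{x_j}{\lambda_l}\Big)-\sum_{l\text{ even}}A_lN_l,
\qquad N_l=\mu^2\phi\Big(\frac{\langle w_l,y_l\rangle}{\mu^2}\Big).
\end{equation}

\emph{Distant points.} The chain must be switched off for large $\|x\|$. The usual quadratic penalty would not rule out stationarity there, because its gradient can be dense and thus small in $\ell_q$. We instead switch on a second hard function.

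We use the following result of Carmon, Duchi, Hinder and Sidford \cite[Section~5]{carmon}, stated after adding a fixed constant to their function. There are $d'=O(Q^2\log(2Q))$ and a random $C^\infty$ function $H_0\ge0$ on $\R^{d'}$, with $C$-Lipschitz gradient and $H_0(0)\le12Q$, such that the following holds. For any randomized algorithm that observes values and gradients of $H_0$, with probability at least $0.9$ its first $Q$ query points all have $\|\nabla H_0\|>1/2$.

Draw $H_0$ independently of the chain. Let $\rho=\mu^4\sqrt{d'}$, $H(x')=\rho^2H_0(x'/\rho)$ and $R^2=12Q\rho^2$. Then $H$ has $C$-Lipschitz gradient, $H(0)\le R^2$, and the conclusion above implies
\begin{equation}\label{guard}
\|\nabla H(x')\|_\infty\ge\mu^4/2 .
\end{equation}
The hard function is
\begin{equation}\label{hard}
f(x,x')=\chi\Big(\frac{\|x\|^2}{R^2}\Big)F(x)+H(x')-\chi\Big(\frac{2\|x\|^2}{R^2}\Big)R^2\phi\Big(\frac{H(x')}{R^2}\Big).
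\end{equation}
Call it \emph{regular} if $\|w_l\|\le2\mu$ and $\|w_l\|_\infty\le\lambda/4$ for all even $l$.

\begin{lemma}\label{lem:hard}
There is an absolute constant $r_0$ such that, for $r\ge r_0$, every regular $f$ has the following properties.
\begin{itemize}
\item[(a)] Its gradient is $C$-Lipschitz, and $f(0)-\inf f\le C\mu^2$.
\item[(b)] Let $x'$ satisfy \eqref{guard}. Suppose that $\|x\|\ge R$, or that $z_J(x)<3$ and $|\langle w_l,y_l(x)\rangle|\le1$ for all even $l$. Then $\|\nabla f(x,x')\|_q\ge1/4$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) First regard the gates as functions of $z$. We have $\|\nabla E_l\|^2\le CE_l$ and $\|\nabla^2E_l\|\le C$, while $E_l\le2$ on the support of $A_l$. So the gradient and Hessian of $A_l$ have norm at most $C$. The closed supports of the $A_l$ are disjoint: for even $l<l'$, we have $z_{l+1}\le2$ on that of $A_l$ and $z_{l+1}>2$ on that of $A_{l'}$.

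Apart from the terms $A_l(z_l+5)$, each term of $\sum_l\psi_l(z_l+5)$ involves at most two neighboring variables. The partial derivatives and the Hessian norm of this sum are therefore at most $C$ on $[-5,5]^J$. The functions $z_l(x)$ depend on disjoint blocks, and \eqref{scales} gives $\|\nabla z_l\|^2\le1/\mu$ and $\|\nabla^2z_l\|\le C/\mu$. By the chain rule, the first sum in \eqref{F}, including its factor $\mu$, has Hessian norm at most $C$. So does the second, by \eqref{scales}.

For the third sum, $A_l$ depends only on odd links. Hence $\|\nabla_xA_l\|\le C/\mu$ and $\|\nabla_x^2A_l\|\le C/\mu^2$. Regularity gives
\[
|N_l|\le5\mu^2,\qquad \|\nabla N_l\|\le2\mu,\qquad \|\nabla^2N_l\|\le C\Big(\frac{\|w_l\|^2}{\mu^2}+\frac{\|w_l\|_\infty}{\lambda}\Big)\le C .
\]
The product rule and the disjoint supports now show that $\|\nabla^2F\|\le C$.

Since $F(0)=-5\mu$, $\|\nabla F(0)\|=1$ and $R\ge\mu$, we have $|F|\le CR^2$ and $\|\nabla F\|\le CR$ for $\|x\|\le2R$. Since $H\ge0$, we have $\|\nabla H\|^2\le CH$. Thus the value, gradient and Hessian of $R^2\phi(H/R^2)$ are bounded everywhere by $CR^2$, $CR$ and $C$. Both radial cutoffs in \eqref{hard} have gradient at most $C/R$ and Hessian at most $C/R^2$. It follows that $\|\nabla^2f\|\le C$.

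The last two terms of \eqref{hard} have a nonnegative sum, which is zero at the origin. Also $F\ge-10\mu J-5\mu^2$. This bounds the gap.

(b) Let $\delta=\Psi(2\|x\|^2/R^2)$. Then $\nabla_{x'}f=(1-(1-\delta)\phi'(H/R^2))\nabla H$. If $\delta\ge\mu^{-4}$, this vector has $\ell_\infty$ norm at least $1/2$ by \eqref{guard}.

Suppose that $\delta<\mu^{-4}$, so that $\|x\|<R$. As $\Psi\ge0$ has a bounded second derivative, $\Psi'\le C\sqrt\Psi$. For each coordinate $j$ of $x$ we get
\begin{equation}\label{perturb}
\partial_jf=\partial_jF+4\Psi'\Big(\frac{2\|x\|^2}{R^2}\Big)\phi\Big(\frac H{R^2}\Big)x_j\le\partial_jF+\frac{C}{\mu^2}\max\{x_j,0\}.
\end{equation}
Let $l$ be the first link with $z_l<3$, so that $\psi_l=1$. Let $\pi$ be the fraction of $j\in S_l$ with $x_j\le4\lambda_l$. From $3>z_l\ge4(1-\pi)-5\pi$ we get $\pi>1/9$.

Fix such a $j$. By monotonicity of the $\psi_i$, \eqref{push} and \eqref{scales}, the first two sums in \eqref{F} contribute at most $-r_l^{-1/q}$ to $\partial_jF$. If $l$ is even, the third contributes at most $|w_{l,j}|\le r_l^{-1/q}/4$. If $l$ is odd, it contributes at most $C/\mu$, because all $|N_i|\le1$. The last term of \eqref{perturb} is at most $Cr_l^{-1/q}/\mu$. Since $\mu\ge\sqrt r$, a large $r_0$ ensures $\partial_jf\le-r_l^{-1/q}/2$. Therefore $\|\nabla f\|_q\ge9^{-1/q}/2\ge1/4$.
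\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2} for $q>4$]
Let $r$ be the least integer with $r\ge r_0$ and $c_1r\mu^2\ge2W$. Since $r\mu^2=r^{3-4/q}$, minimality gives
\begin{equation}\label{size}
r^{3-4/q}\le CW,\qquad \mu^2=r^{2-4/q}\le CW^{1-\gamma(q)} .
\end{equation}

\emph{A simulated run.} Say that a point \emph{opens} link $l$ if $\|x\|\le2R$ and $|x_j|\ge\lambda_l/2$ for at least $r_l/10$ indices $j\in S_l$. If $\|x\|\le2R$ and the point does not open link $l$, then $z_l<\frac12+\frac5{10}=1$.

Define $f^{(l)}$ by making two changes in \eqref{F} and \eqref{hard}. Inside all gates, replace $z_l,\dots,z_J$ by $0$. Replace every $N_i$ by $\langle w_i,y_i\rangle$. The gates with index greater than $l$ then vanish, and $\psi_l=A_l$ if $l$ is even. For even $l$ we also have $\mu z_l=\langle\lambda\mathbf 1_{S_l},y_l\rangle$. Consequently:
\begin{itemize}
\item[(i)] $f^{(l)}$ does not depend on the hidden data of links beyond $l$, and it is affine in $w=(w_2,w_4,\dots,w_{2M})$.
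\item[(ii)] For even $l$, the pair $(S_l,w_l)$ enters only through the term $-A_l\langle\lambda\mathbf 1_{S_l}+w_l,y_l\rangle$, multiplied by the radial cutoff. Here $A_l$ is determined by the earlier links.
\item[(iii)] $f=f^{(l)}$ near every point with $\|x\|>2R$. The same holds near every point that opens none of the links $l,\dots,J$ and has all $|\langle w_i,y_i\rangle|\le1$. Indeed, the gates do not change when a variable moves within $(-\infty,1]$.
\end{itemize}

Run the method against a simulator with a counter $l$, initially $1$. When a newly named point opens link $l$ and $l<J$, the counter increases by one. Each measurement is answered using $f^{(l)}$ for the current $l$. Consider four events:
\begin{itemize}
\item[$\mathcal E_1$:] a newly named point opens a link beyond the value of the counter just before it was named;
\item[$\mathcal E_2$:] a named point with $\|x\|\le2R$ has $|\langle w_i,y_i\rangle|>1$ for some even $i$;
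\item[$\mathcal E_3$:] $f$ is not regular;
\item[$\mathcal E_4$:] the counter reaches $J$.
\end{itemize}
Outside these events, at every time, no point named so far opens a link at or beyond the counter. By (iii) and induction, the simulated run is then the true run. Its output satisfies the condition on $x$ in Lemma~\ref{lem:hard}(b).

\emph{The first three events.} A point with $\|x\|\le2R$ has at most $16R^2r$ coordinates of magnitude at least $\lambda_i/2$. By (i), the run is independent of $S_i$ until the counter reaches $i$. Each index of $\mathcal B_i$ lies in $S_i$ with probability $1/D$. A union bound gives
\[
\Pr(\mathcal E_1)\le16QJR^2r/D .
\]

For $\mathcal E_2$, condition on $H$, all sets $S_i$, and the random choices of the method. The counter is now a function of the transcript, and the answers are adaptive affine measurements of $w$. Let $y$ be determined by the transcript, with $\|y\|\le2R$. The projection of $w$ onto the measured directions has expected squared norm at most $W\varsigma^2$, and the rest of $w$ is conditionally a centered Gaussian. Hence $\E\langle w,y\rangle^2\le4R^2(W+1)\varsigma^2$. Since $\|y_i(x)\|\le\|x\|$,
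\[
\Pr(\mathcal E_2)\le4QMR^2(W+1)\mu^2/(rD).
\]

Chebyshev's inequality for $\|w_i\|^2$, and the fourth moments of the coordinates of $w_i$, give $\Pr(\mathcal E_3)\le CMr\mu^2/D$.

By \eqref{size}, all of $r,\mu,J,R$ are polynomially bounded in $Q$ and $W$, uniformly in $q$. We can thus choose a polynomially bounded $D$ with
\[
\Pr(\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3)\le1/10,\qquad 16QR^2r\le D/300 .
\]
The total dimension is at most $JrD+d'$, which is also polynomially bounded.

\emph{The fourth event.} Call an even link $l$ \emph{quick} if the counter leaves $l$ after at most $c_1r\mu$ measurements taken at that value. Condition on $H$, the earlier links, and the random choices of the method. This fixes the run until the counter reaches $l$, if it ever does. Continue with the counter frozen at $l$, and stop before the number of further measurements exceeds $c_1r\mu$. By (ii), each answer is a known constant plus a linear measurement of $\lambda\mathbf 1_{S_l}+w_l$.

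List all $j\in\mathcal B_l$ such that $|x_j|\ge\lambda/2$ at some named point with $\|x\|\le2R$. The list has at most $D/300$ entries. If $l$ is quick, it contains at least $r/10$ elements of $S_l$. By Lemma~\ref{lem:search}, link $l$ is quick with probability at most $1/10$. Since $W\le c_1r\mu M/2$, the event $\mathcal E_4$ requires at least $M/2$ quick links. Markov's inequality gives $\Pr(\mathcal E_4)\le1/5$.

\emph{Conclusion.} Given $F$, the true run can be carried out from the values and gradients of $H$ at the named points. So its output satisfies \eqref{guard} with probability at least $0.9$. Altogether, with probability at least $0.6$, the function $f$ is regular and $\|\nabla f(\hat x)\|_q\ge1/4$. Hence some fixed regular $f$ has $\E\|\nabla f(\hat x)\|_q^2\ge0.6/16$. By Lemma~\ref{lem:hard}(a) and \eqref{size}, we may take $L=C$ and $\Delta=CW^{1-\gamma(q)}$. Rescaling proves the theorem.
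\end{proof}

\subsection{Discussion on the Compression Rate}

Compression changes \eqref{rate} by only a constant factor once $k\ge d_q$. Up to logarithms, $k=\sqrt d$ suffices in $\ell_4$ and $k=d^{1/3}$ suffices in $\ell_\infty$. Because $\|u\|_2^2\le\sqrt d\,\|u\|_4^2$, the $\ell_4$ compression term implies the Euclidean one up to a logarithm. The converse implication fails.

For any $d$, the compression term is at most $\Lambda L\Delta(kT)^{\gamma(q)-1}$. Theorem~\ref{thm2} with $W=O(kT\Lambda)$ shows that in high dimension no sketching method improves it by more than logarithmic factors, even with exact gradients.

Finally, treat $L\Delta/\sigma^2$ as a constant. In $\ell_\infty$, the term $1/\sqrt{nT}$ dominates \eqref{rate} once $T$ is at least of order $n+n^3\Lambda^6/k^4$. The linear speedup therefore begins after a number of iterations that is polylogarithmic in $d$. The corresponding threshold for contractive compressors in the Euclidean norm is $n(d/k)^2$ \cite{neolithic}.

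\section{Conclusion}

We gave a sketched AMSGrad algorithm that improves the Euclidean guarantee of \cite{xian} under weaker assumptions. In every $\ell_q$ norm with $q>2$, its compression term admits a bound that tends to zero and depends only logarithmically on the dimension. In high dimension, the exponent of this bound is optimal for linear sketches.

The results have several limits. They concern a modified algorithm, and we report no experiments. As in \cite{xian}, the upper bound depends on $G/\sqrt\epsilon$, and the gain comes from the selection of coordinates rather than from adaptive step sizes. The lower bound addresses only the compression term and does not cover nonlinear encodings of local gradients. We also leave open whether $d^{\gamma(q)}$ is the right factor when $kT$ exceeds $d$.

\end{document}
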